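# Conditioning on a Diffusion Preserves Malliavin Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution of a stochastic differential equation on a manifold usually reveals only part of the noise that drives it. Elworthy and Li asked whether a functional of the noise with one square-integrable Malliavin derivative keeps that derivative when it is conditioned on the solution. We show that it does. Under their hypothesis on the connection induced by the equation, conditional expectation is bounded on every Sobolev space $\mathbb D^{p,s}$ with $1<p<\infty$ and $s\in\mathbb R$. The proof uses analogues of the value functions and gradient-critics of stochastic computation graphs. We move the conditioning set forward in time and obtain an exact Bellman equation for the Wiener chaos expansion. We also show that the hypothesis cannot be dropped, even when the solution is a Brownian motion on a compact manifold.

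## 1 Introduction

Calculus on the path space of a compact manifold is often transferred from flat Wiener space through an *Itô map*, which sends a driving Brownian motion $B$ to the solution $x$ of a stochastic differential equation (Aida & Elworthy, 1995; Elworthy, Le Jan & Li, 1999). This map is generally not injective. To pass from functionals of $B$ to functionals of $x$, one takes a conditional expectation, and it matters whether this operation respects differentiability. For equations that induce the Levi-Civita connection, Elworthy & Li (2006a, §2.2) asked:

> If $f$ belongs to the Sobolev space $\mathbb D^{2,1}$ of Wiener space, does $\mathbb E[f\mid x]$ also belong to $\mathbb D^{2,1}$?

The question is discussed further in Elworthy & Li (2006b), and partial results are given in Elworthy & Li (2007). To our knowledge it has remained open.

In this paper we answer it positively, for every order of differentiability and every exponent $1<p<\infty$. The result also covers degenerate equations of constant rank.

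Our framing and terminology come from Weber et al. (2019). They treat the conditional expectation of a loss given any set of nodes in a computation graph as a *value function*, and suitable conditional expectations of its gradient as *gradient-critics*. They relate different conditioning sets by Bellman equations. For a Markov conditioning set, they show that the gradient of the value function is the gradient-critic. The set $\{x_t\}$ is not Markov in their sense, because each noise increment affects both the loss $f$ and the later states. We therefore reach this set through a moving boundary, and track the regularity of the value function by means of the gradient-critic at the boundary. The noise discarded at each instant contributes a negative term, which is large enough to absorb the error caused by the missing Markov property.

Section 2 recalls the framework and states the main theorem. Section 3 introduces the value functions and their Bellman equation, and Section 4 gives the gradient estimates. Section 5 lists consequences, and Section 6 works through a counterexample.

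**Notation for derivatives.** We use standard Malliavin calculus (Nualart, 2006) for a Brownian motion $B$ in $\mathbb R^m$ on $[0,T]$, with completed filtration $(\mathcal F_t)$. We write $D_tF$ for the derivative at time $t$, $D_SF$ for the iterated derivative at a finite set of times $S$, and $D^kF$ for the full derivative of order $k$. Identities involving $D_S$ hold for almost every $S$. Tensors carry the Hilbert–Schmidt norm.

Let $P_n$ be the projection onto the $n$th Wiener chaos, and let $N=\sum_n nP_n$. The space $\mathbb D^{p,s}$ has norm $\|F\|_{p,s}=\|(1+N)^{s/2}F\|_p$, and $\mathbb D^\infty=\bigcap_{p,s}\mathbb D^{p,s}$. The same notation applies to Hilbert-valued functionals. The chaos expansion gives
$$\|F\|_{2,k}^2\asymp\|F\|_2^2+\|D^kF\|_2^2,\qquad \|D^jF\|_{2,s}\le C\|F\|_{2,s+j}.\tag{1}$$
Constants may depend on the equation, on $T$, and on fixed exponents and orders. They never depend on times in $[0,T]$.

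*The main text gives statements and intuition; Appendix A contains the proofs.*

## 2 Conditioning on the solution of an equation

### 2.1 Itô maps and redundant noise

Let $M$ be a compact manifold without boundary, with smooth vector fields $X^0,\dots,X^m$. Let $x$ solve
$$dx_t=\sum_{j=1}^mX^j(x_t)\circ dB^j_t+X^0(x_t)\,dt\tag{2}$$
from a fixed point $x_0$. Define $X(y):\mathbb R^m\to T_yM$ by $X(y)e=\sum_{j\geq1} e_jX^j(y)$. We assume throughout that $X(y)$ has constant rank.

Let $\Pi(y)$ be the orthogonal projection onto $(\ker X(y))^\perp$, which is smooth in $y$. Put
$$\Pi_t=\Pi(x_t),\qquad K_t=I-\Pi_t.$$
Let $(\mathcal G_t)$ be the completed filtration of $x$, and let $\mathcal G=\mathcal G_T$. The solution sees $\Pi_t\,dB_t$, while $K_t\,dB_t$ is *redundant*.

**Lemma 1** (Elworthy & Yor, 1993; Elworthy, Le Jan & Li, 1999). *There is a $(\mathcal G_t)$-adapted process $O_t$ of orthogonal matrices, mapping $\ker X(x_0)$ onto $\ker X(x_t)$, such that*
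$$\widetilde B_t=\int_0^tO_s^*\Pi_s\,dB_s,\qquad \beta_t=\int_0^tO_s^*K_s\,dB_s$$
*are independent Brownian motions in $(\ker X(x_0))^\perp$ and $\ker X(x_0)$, and $\widetilde B$ generates $(\mathcal G_t)$.*

In particular, $\mathcal F_t=\mathcal G_t\vee\sigma(\beta_s:s\le t)$, and $\beta$ is a Brownian motion for the filtration $(\mathcal F_t\vee\mathcal G)$.

**Definition 1** (Metric condition). Equation (2) satisfies **(M)** if there is a Riemannian metric $g$ on $M$ such that
$$\big(\mathcal L_{X(\cdot)e}\,g\big)_y=0\qquad\text{for all }y\in M\text{ and }e\perp\ker X(y).$$
Here $\mathcal L$ denotes the Lie derivative.

In the terminology of Elworthy & Li (2006a, §2.3), (M) says that the adjoint of the induced connection preserves some metric. For the induced connection, the covariant derivative of $X(\cdot)e$ vanishes at $y$ whenever $e\perp\ker X(y)$. So (M) holds when the induced connection is Levi-Civita, which is the setting of their question. This includes the gradient Brownian system of every isometric embedding $M\subset\mathbb R^m$.

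### 2.2 Main result

**Theorem 1.** *Assume (M). For every $1<p<\infty$ and $s\in\mathbb R$, conditional expectation given the solution defines a bounded projection on $\mathbb D^{p,s}$:*
$$\big\|\mathbb E[f\mid\mathcal G]\big\|_{p,s}\le C\|f\|_{p,s}.$$

The case $p=2$, $s=1$ answers the question.

Differentiation does not commute with this projection. For $f=\langle e,B_T\rangle$, the derivative of $f$ is constant. The conditional expectation is $\int_0^T\langle\Pi_te,dB_t\rangle$, and its derivative contains a stochastic integral of $D\Pi_t$. For general $f$ such integrals are anticipating, and estimating them directly costs a further derivative.

## 3 Value-based methods

The results of this section do not require (M).

### 3.1 Values

**Definition 2** (Value function and gradient-critic). Let
$$\mathcal H_t=\mathcal G_t\vee\sigma(B_r-B_t:r\ge t),\qquad \mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t].$$
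The *value function* of $f$ and its *gradient-critic* at the boundary $t$ are
$$V_t=\mathbb E_tf,\qquad u_t=\mathbb E_tD_tf.$$

Thus $V_t$ averages out the redundant noise up to time $t$. It moves from $V_0=f$ to $V_T=\mathbb E[f\mid\mathcal G]$. By Lemma 1, $\beta|_{[0,t]}$ is independent of $\mathcal H_t$, and together they generate $\mathcal F_T$. The increments of $B$ and $\widetilde B$ after $t$ are independent of $\mathcal F_t$, so
$$\mathbb E_tZ=\mathbb E[Z\mid\mathcal G_t]=\mathbb E[Z\mid\mathcal G]\qquad\text{for integrable }\mathcal F_t\text{-measurable }Z.\tag{3}$$

For a bounded adapted process $a$, put
$$\varepsilon(a)=\exp\Big(\int_0^T\langle a,dB\rangle-\frac12\int_0^T|a|^2ds\Big).$$
Let $\mathcal E$ be the span of the $\varepsilon(a)$ with $a$ deterministic and continuous. It is dense in every $\mathbb D^{p,s}$, and its values are given by a familiar filtering formula.

**Lemma 2.** *For deterministic continuous $a$, we have $\mathbb E_t\varepsilon(a)=\varepsilon(a^t)$, where $a^t_s=\Pi_sa_s$ for $s\le t$ and $a^t_s=a_s$ for $s>t$. For $f\in\mathcal E$, the functionals $V_t$, $u_t$ and $\Pi_tu_t$ are bounded in every $\mathbb D^{p,s}$, uniformly in $t$.*

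### 3.2 Recursive computation

Informally, $V_t$ depends on the next noise increment through $\langle u_t,dB_t\rangle$. Advancing the boundary replaces this term by $\langle\Pi_tu_t,dB_t\rangle$. The effect on each chaos can be computed exactly.

**Theorem 2** (Bellman equation for the chaos expansion). *For $f\in\mathcal E$, $n\ge1$ and $\tau\in[0,T]$,*
$$\|P_nV_\tau\|_2^2=\|P_nf\|_2^2+\int_0^\tau\Big(\|P_{n-1}(\Pi_tu_t)\|_2^2-\|P_{n-1}u_t\|_2^2\Big)\,dt.$$

If $\Pi_t$ were deterministic, the integrand would be nonpositive and every norm $\|V_t\|_{2,k}$ would decrease. It remains to control the effect of the randomness of $\Pi_t$.

## 4 Gradient-based methods

We assume (M) throughout this section.

### 4.1 Conditional moments

Let $J_{s,t}:T_{x_s}M\to T_{x_t}M$ be the derivative of the stochastic flow of (2). Write $[Z]_r=\mathbb E[|Z|^r\mid\mathcal G]^{1/r}$. The first estimate is of a type due to Aida & Elworthy (1995) and Elworthy, Le Jan & Li (1999).

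**Lemma 3.** *For $r\ge1$ and $s\le t$,*
$$\mathbb E\big[|J_{s,t}|^r+|J_{s,t}^{-1}|^r\ \big|\ \mathcal F_s\vee\mathcal G\big]\le C_r.$$

Conditional moments of higher derivatives may be unbounded. We compare them with polynomials in a Gaussian variable.

**Definition 3** (Degree). A family of random variables has *degree $\nu$* if, for each $r\ge2$, there is $C_r$ such that
$$\big\|[Z]_r\big\|_\rho\le C_r\,\rho^{\nu/2}$$
for all $\rho\ge2$ and all members $Z$.

**Lemma 4.** *For $i\ge1$, the family $\{D_S\Pi_t:|S|=i,\ t\le T\}$ has degree $i-1$. Moreover $|D_s\Pi_t|\le C|J_{s,t}|$ for $s\le t$.*

### 4.2 Gradients of values

A value function does not depend on the noise that has been averaged out. Its derivatives do, but they inherit a constraint.

**Lemma 5.** *Let $F\in\mathbb D^\infty$. With $\mathcal H_t$ held fixed, the $n$th Malliavin derivative of $F$ with respect to $\beta|_{[0,t]}$ is*
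$$(O_{s_1}^*K_{s_1}\otimes\dots\otimes O_{s_n}^*K_{s_n})\,D_{s_1}\cdots D_{s_n}F.$$
*In particular, if $q\in\mathbb D^\infty$ is $\mathcal H_t$-measurable, then $K_sD_sq=0$ for almost every $s\le t$.*

Differentiating this constraint shows that the derivatives of $q$ have rapidly convergent chaos expansions in $\beta$. They can therefore be multiplied by derivatives of $\Pi_t$ with no loss of integrability.

**Theorem 3** (Product estimate). *Let $i\ge1$ and $j\ge0$. For every $\mathcal H_t$-measurable $q\in\mathbb D^\infty$,*
$$\big\|\,|D^i\Pi_t|\,|D^jq|\,\big\|_2\le C\|q\|_{2,\,i+j-1}.$$

### 4.3 Bootstrapping regularity

The two parts $\Pi_tu_t$ and $K_tu_t$ of the gradient-critic are pointwise orthogonal. Their Sobolev inner product is therefore of lower order than one would expect.

**Lemma 6.** *Let $k\ge1$. Let $w,z\in\mathbb D^\infty$ be $\mathbb R^m$-valued and $\mathcal H_t$-measurable, with $\Pi_tw=w$ and $\Pi_tz=0$. Then*
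$$\big|\mathbb E\langle D^kw,D^kz\rangle\big|\le C\|w\|_{2,k-1}\|z\|_{2,k}.$$

The larger norm falls on $z$. For $z=K_tu_t$, the square of this norm enters the Bellman equation with a negative sign, so it can be absorbed.

**Theorem 4** (Regularity bootstrap). *For $k\ge1$, $f\in\mathcal E$ and $\tau\in[0,T]$,*
$$\|V_\tau\|_{2,k}^2\le C\Big(\|f\|_{2,k}^2+\int_0^\tau\|u_t\|_{2,k-1}^2\,dt\Big).$$

The gradient-critic $u_t$ is itself a value function, namely that of $D_tf$. Theorem 1 follows by induction on $k$ and interpolation.

## 5 Applications in path space analysis

Let $\mathbb D_x^{p,s}$ be the range of the projection in Theorem 1. For $s\ge0$ it consists of the functionals of the path $x$ that belong to $\mathbb D^{p,s}$.

**Corollary 1.** *Assume (M). Let all integrability exponents lie in $(1,\infty)$, and let all orders be real.*

1. *The space $\mathbb D_x^{p,s}$ is complemented in $\mathbb D^{p,s}$. Its dual is $\mathbb D_x^{p',-s}$, where $1/p+1/p'=1$.*
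2. *For $0<\theta<1$, complex interpolation gives $[\mathbb D_x^{p_0,s_0},\mathbb D_x^{p_1,s_1}]_\theta=\mathbb D_x^{p,s}$, where $(1/p,s)=(1-\theta)(1/p_0,s_0)+\theta(1/p_1,s_1)$.*
3. *The smooth functionals $\varepsilon(\Pi a)$, with $a$ deterministic and continuous, span a dense subspace of $\mathbb D_x^{p,s}$.*

In the Levi-Civita case, Elworthy & Li (2006a, Theorem 2.3) identify $\mathbb D_x^{2,1}$ with the intrinsic weak Sobolev space $W^{2,1}$ of path space. Corollary 1 places that space in a full scale of test functions and distributions. They also show that a positive answer to their question implies equality of the weak and strong Sobolev spaces, or equivalently Markov uniqueness. Theorem 1 supplies the hypothesis of that implication.

## 6 A worked example

We now construct an equation in which exponential growth of the derivative flow is visible in the solution, so that conditioning cannot average it out.

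On the group $\mathrm{Sol}$, with coordinates $(r,\xi,\eta)$, take the left-invariant fields
$$Y_1=\partial_r,\qquad Y_2=e^{-r}\partial_\xi,\qquad Y_3=e^{r}\partial_\eta.$$
They descend to the quotient $\Sigma$ by a cocompact lattice. Give $\Sigma$ the metric that makes them orthonormal. Its Laplacian is $Y_1^2+Y_2^2+Y_3^2$.

Choose an immersion $\mathbf n$ of $\Sigma$ into the unit sphere of some $\mathbb R^l$. On $M=\Sigma\times S^1$, with $T=1$ and driving noise $(B^1,B^2,B^3,\widehat B)\in\mathbb R^{3+l}$, consider
$$dy_t=\sum_{j=1}^3Y_j(y_t)\circ dB_t^j,\qquad d\zeta_t=\langle\mathbf n(y_t),\circ\,d\widehat B_t\rangle.\tag{4}$$
This equation is elliptic, and $x=(y,\zeta)$ is Brownian motion on $M$.

**Theorem 5.** *For equation (4) and every $1<p<\infty$, there is an $f\in\bigcap_k\mathbb D^{p,k}$ such that $\mathbb E[f\mid\mathcal G]\notin\mathbb D^{p,1}$.*

A gradient system on the same manifold has solutions with the same law and satisfies Theorem 1. Preservation of differentiability is thus a property of the equation, and is not determined by the law of its solution.

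## 7 Conclusion

Under the metric condition, conditioning on the solution of a stochastic differential equation loses neither derivatives nor integrability. The mechanism is a Bellman equation in which the discarded noise compensates for the missing Markov property. Some hypothesis is necessary, although we do not claim that (M) is the weakest possible one. The endpoints $p=1,\infty$ are not treated here.

## Appendix A: Proofs

### A.1 Gaussian lemmas

We use three standard facts. The first two also hold for Hilbert-valued functionals.

- **Hypercontractivity** (Nelson, 1973). If $F$ has chaos of order at most $n$ and $r\ge2$, then $\|F\|_r\le(r-1)^{n/2}\|F\|_2$.
- **Stroock's formula** (Stroock, 1987). For $F\in\mathbb D^{2,n}$,
$$\|P_nF\|_2^2=\int_{s_1<\dots<s_n}\big|\mathbb E\,D_{s_1}\cdots D_{s_n}F\big|^2\,ds.$$
- **Interpolation.** For $1<p<\infty$ and real $y$, the operator $(1+N)^{\sqrt{-1}\,y}$ has norm at most $Ce^{C|y|}$ on $L^p$ (Stein, 1970). Consequently the spaces $\mathbb D^{p,s}$ form a complex interpolation scale in $(1/p,s)$.

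The next lemma is a form of the inequality of Feissner (1975).

**Lemma 7.** *Let $\nu\ge0$, and suppose $\|W\|_\rho\le A\rho^{\nu/2}$ for all $\rho\ge2$. Then $\|WF\|_2\le C_\nu A\|F\|_{2,\nu}$.*

*Proof.* If $\nu=0$, then $|W|\le A$. Let $\nu>0$. By density and Fatou's lemma, we may assume that $F$ has a finite chaos expansion.

If $G$ has chaos of order at most $n$, with $n\geq1$, Hölder's inequality and hypercontractivity give
$$\|W^2G\|_2\le\|W\|_{4n+4}^2\|G\|_{2+2/n}\le CA^2n^\nu\|G\|_2.$$
Write $F=\sum_{a\ge0}F_a$, where $F_a$ collects the orders $n$ with $2^a\le n+1<2^{a+1}$. Put $c_a=2^{a\nu/2}\|F_a\|_2$. For $a\le b$,
$$|\mathbb E\langle WF_a,WF_b\rangle|\le\|W^2F_a\|_2\|F_b\|_2\le CA^2\,2^{-(b-a)\nu/2}c_ac_b.$$
Summing gives $\|WF\|_2^2\le CA^2\sum_ac_a^2\le CA^2\|F\|_{2,\nu}^2$. ∎

### A.2 Proofs for the value-based results

*Proof of Lemma 2.* We have
$$\varepsilon(a)=\varepsilon(a^t)\exp\Big(\int_0^t\langle O^*Ka,d\beta\rangle-\frac12\int_0^t|Ka|^2ds\Big).$$
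The first factor is $\mathcal H_t$-measurable. Given $\mathcal H_t$, the integrand $O^*Ka$ is deterministic on $[0,t]$, so the second factor has conditional mean one.

Every Sobolev norm of $\Pi_s$ is bounded uniformly in $s$, since (2) has smooth coefficients on a compact manifold. Every moment of $\varepsilon(a^t)$ is bounded uniformly in $t$, since $a^t$ is bounded. The last assertion follows from the chain rule and $D_t\varepsilon(a)=a_t\varepsilon(a)$. ∎

*Proof of Theorem 2.* Let $|\lambda|<1$, and let $B'=\lambda B+\sqrt{1-\lambda^2}\,B''$, where $B''$ is an independent copy of $B$. A prime denotes a functional evaluated on $B'$. Mehler's formula states that
$$\mathbb E\langle F,G'\rangle=\sum_n\lambda^n\,\mathbb E\langle P_nF,P_nG\rangle.\tag{5}$$

Take deterministic continuous $a,b$. Put $Z_t=\varepsilon(\mathbf 1_{[0,t]}\Pi a)$ and $\bar Z_t=\varepsilon(\mathbf 1_{[0,t]}\Pi b)'$. By independence of increments,
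$$\varphi(t):=\mathbb E\big[\varepsilon(a^t)\varepsilon(b^t)'\big]=\mathbb E[Z_t\bar Z_t]\,\exp\Big(\lambda\int_t^T\langle a,b\rangle\,ds\Big).$$
In the joint filtration, $Z$ and $\bar Z$ are square-integrable martingales. Their bracket has derivative $\lambda Z_t\bar Z_t\langle\Pi_ta_t,\Pi_t'b_t\rangle$. Hence
$$\frac{d\varphi}{dt}=\lambda\,\mathbb E\Big[\varepsilon(a^t)\varepsilon(b^t)'\big(\langle\Pi_ta_t,\Pi_t'b_t\rangle-\langle a_t,b_t\rangle\big)\Big].$$

By Lemma 2, the gradient-critic of $\varepsilon(a)$ is $a_t\varepsilon(a^t)$. Bilinearity therefore gives, for $f\in\mathcal E$,
$$\mathbb E[V_\tau V_\tau']=\mathbb E[ff']+\lambda\int_0^\tau\mathbb E\big[\langle\Pi_tu_t,(\Pi_tu_t)'\rangle-\langle u_t,u_t'\rangle\big]\,dt.$$
By (5), both sides are absolutely convergent power series in $\lambda$. Comparing the coefficients of $\lambda^n$ proves the theorem. ∎

### A.3 Proofs for the gradient-based results

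*Proof of Lemma 3.* Use the metric $g$ from (M). Let $v_s$ be an $\mathcal F_s$-measurable unit vector at $x_s$. Then $v_t=J_{s,t}v_s$ solves the Stratonovich equation on $TM$ driven by the complete lifts of the $X^j$. The lift of $X^j$, applied to $\log|v|$, gives
$$b^j(v)=\frac{(\mathcal L_{X^j}g)(v,v)}{2|v|^2}.$$
This function and its derivatives along the lifts are smooth and homogeneous of degree zero in $v\neq0$. They are therefore bounded. Itô's formula gives
$$d\log|v_t|=\langle b_t,dB_t\rangle+c_t\,dt$$
with $b_t$ and $c_t$ bounded.

Condition (M) says that $b_t\in\ker X(x_t)$. Thus $\langle b_t,dB_t\rangle=\langle O_t^*b_t,d\beta_t\rangle$. Its integral is a martingale with bounded bracket in the filtration $(\mathcal F_t\vee\mathcal G)$. It follows that $\mathbb E[|v_t|^r\mid\mathcal F_s\vee\mathcal G]\le C_r$ for every real $r$. Applying this to an orthonormal basis bounds the moments of $J_{s,t}$.

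The same argument applies to $\log|\det J_{s,t}|$, with $b^j=\operatorname{div}X^j=\frac12\operatorname{tr}_g\mathcal L_{X^j}g$. The bound on the inverse follows from $|J^{-1}|\le C|J|^{\dim M-1}/|\det J|$. ∎

*Proof of Lemma 4.*

**Step 1: rules for degrees.** Degrees add under products, by Hölder's inequality. They are preserved by finite sums and time integrals, by Minkowski's inequality. We claim that Itô integration raises the degree by at most one.

Let $I_t=\int_0^t\langle Z_s,dB_s\rangle$, where $Z$ is adapted and has some finite degree. Fix an even integer $r\ge2$ and $\rho\ge2r$. Put $y_t=\mathbb E[I_t^r\mid\mathcal G]$ and $z_t=[Z_t]_r$.

Apply Itô's formula to $I^r$ and condition on $\mathcal G$. The integral against $\beta$ vanishes. Conditioning commutes with the integral against $\widetilde B$: this follows from (3) for simple integrands, and from the Itô isometry in general. So
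$$dy_t=r\big\langle\mathbb E[I_t^{r-1}Z_t\mid\mathcal G],\Pi_t\,dB_t\big\rangle+\tbinom r2\,\mathbb E[I_t^{r-2}|Z_t|^2\mid\mathcal G]\,dt.$$
The two conditional expectations are bounded by $y_t^{1-1/r}z_t$ and $y_t^{1-2/r}z_t^2$. The drift of $y_t^{\rho/r}$ is therefore at most $\frac12\rho(\rho-1)y_t^{(\rho-2)/r}z_t^2$. With $\psi(t)=\mathbb E\,y_t^{\rho/r}$, Hölder's inequality gives
$$\frac{d\psi}{dt}\le\tfrac12\rho^2\,\psi^{1-2/\rho}\,\|z_t\|_\rho^2.$$
Integrate the resulting bound on the derivative of $(\psi+\epsilon)^{2/\rho}$, and let $\epsilon\downarrow0$. We obtain
$$\big\|[I_t]_r\big\|_\rho^2\le\rho\int_0^t\big\|[Z_s]_r\big\|_\rho^2\,ds.$$
The remaining values of $r$ and $\rho$ follow by monotonicity of norms. This proves the claim.

**Step 2: coordinates.** Embed $M$ in a Euclidean space. Lift the fields $X^j$ horizontally to the normal bundle, using its metric connection. Transfer the lifts to a tubular neighbourhood of $M$, and cut them off away from $M$.

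Then $x$ solves a Euclidean Itô equation $dx=\sum_{j=0}^m\sigma_j(x)\,dB^j$ with smooth compactly supported coefficients, where $B_t^0=t$. The lifted flow preserves the zero section and acts on normal fibres by parallel transport. Its Jacobian along $x$ is thus the direct sum of $J_{s,t}$ and an isometry. This Jacobian also satisfies Lemma 3, and we denote it by $J_{s,t}$ for the rest of the proof.

**Step 3: induction.** We show that $D_Sx_t$ has degree $|S|-1$. For $|S|=1$, we have $D_sx_t=J_{s,t}X(x_s)$ when $s\le t$. This has degree zero by Lemma 3.

Let $|S|=i\ge2$, and let $s_*=\max S\le t$; the derivative vanishes if $s_*>t$. The equation for higher derivatives (Nualart, 2006, §2.2) is
$$D_Sx_t=D_{S\setminus\{s_*\}}\big(X(x_{s_*})\big)+\sum_{j=0}^m\int_{s_*}^t\big(\nabla\sigma_j(x_s)D_Sx_s+R_{j,s}\big)\,dB_s^j.$$
Here $R_{j,s}$ is a sum over partitions of $S$ into at least two blocks $S_1,\dots,S_\ell$. Each term is a bounded multilinear form applied to $D_{S_1}x_s,\dots,D_{S_\ell}x_s$. By induction, $R_{j,s}$ has degree $i-2$. So does the initial term, which we call $A$. Variation of constants gives
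$$D_Sx_t=J_{s_*,t}\Big(A+\sum_{j=0}^m\int_{s_*}^tJ_{s_*,s}^{-1}R_{j,s}\,dB_s^j-\sum_{j=1}^m\int_{s_*}^tJ_{s_*,s}^{-1}\nabla\sigma_j(x_s)R_{j,s}\,ds\Big).$$
This has degree $i-1$, by Step 1 and Lemma 3. The chain rule for $\Pi_t=\Pi(x_t)$ gives both assertions. ∎

*Proof of Lemma 5.* For deterministic $a$, the Wiener integral $\int_0^T\langle a,dB\rangle$ is the sum of an $\mathcal H_t$-measurable variable and $\int_0^t\langle O^*Ka,d\beta\rangle$. With $\mathcal H_t$ fixed, the latter is a Wiener integral in $\beta$, with derivative $O_s^*K_sa_s$. The formula therefore holds for polynomials in Wiener integrals. These are dense in $\mathbb D^{2,n}$, the matrices $O_s^*K_s$ are contractions, and the derivative in $\beta$ is a closed operator. So the formula extends to all $F\in\mathbb D^\infty$. An $\mathcal H_t$-measurable functional has zero derivative in $\beta|_{[0,t]}$, which gives the last assertion. ∎

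*Proof of Theorem 3.* We may take $q$ scalar. Put $W=(\mathbb E_t|D^i\Pi_t|^4)^{1/4}$. By (3), Lemma 4 and Minkowski's inequality,
$$\|W\|_\rho\le C\rho^{(i-1)/2}\qquad(\rho\ge2).\tag{6}$$
Conditional Hölder bounds the left side of the theorem by $\|W(\mathbb E_t|D^jq|^4)^{1/4}\|_2$. For $j=0$, Lemma 7 finishes the proof. Assume $j\ge1$.

**Step 1: expansion in the redundant noise.** Write $\partial_s=K_sD_s$, where $K_s$ acts on the index created by $D_s$. If $s_1<\dots<s_n$, the later derivatives in $\partial_{s_n}\cdots\partial_{s_1}$ do not act on the earlier projections, because these are adapted. So this composition equals the derivative in Lemma 5, up to $\mathcal H_t$-measurable isometries.

Expand $D^jq$ in the chaos of $\beta|_{[0,t]}$, conditionally on $\mathcal H_t$. Hypercontractivity and Stroock's formula give
$$\big\|W(\mathbb E_t|D^jq|^4)^{1/4}\big\|_2\le\sum_{n\ge0}3^{n/2}\alpha_n,\tag{7}$$
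where
$$\alpha_n^2=\int_{[0,T]^j}\int_{s_1<\dots<s_n<t}\mathbb E\Big[W^2\,\big|\mathbb E_t\,\partial_{s_n}\cdots\partial_{s_1}D_{\tau_1}\cdots D_{\tau_j}q\big|^2\Big]\,ds\,d\tau.$$
The constants below do not depend on $n$.

**Step 2: removing the new derivatives.** Let $\Gamma$ be a finite set of times. Apply $D_\Gamma$ to the identity $K_sD_sq=0$, for $s\le t$. Leibniz's rule gives
$$\partial_sD_\Gamma q=\sum_{\emptyset\ne S\subset\Gamma}(D_S\Pi_s)\,D_sD_{\Gamma\setminus S}\,q.\tag{8}$$
The coefficient $D_S\Pi_s$ is $\mathcal F_s$-measurable, and it vanishes unless $S\subset[0,s]$.

Start from $\Gamma_0=\{\tau_1,\dots,\tau_j\}$, and apply (8) at $s_1,\dots,s_n$ in turn. Later derivatives do not act on earlier coefficients. Hence
$$\big|\partial_{s_n}\cdots\partial_{s_1}D_{\Gamma_0}q\big|\le\sum_{S_1,\dots,S_n}\Big(\prod_{\ell=1}^n|D_{S_\ell}\Pi_{s_\ell}|\Big)\,|D_{\Gamma_n}q|,\tag{9}$$
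where
$$\emptyset\ne S_\ell\subset\Gamma_{\ell-1},\qquad\Gamma_\ell=(\Gamma_{\ell-1}\setminus S_\ell)\cup\{s_\ell\}.$$
We regard these as sets of variable names, so that the index set of the sum does not depend on the values of the times. Since $|\Gamma_\ell|\le j$, there are at most $2^{jn}$ terms. Fix one, and put $j'=|\Gamma_n|$. Then
$$\sum_\ell(|S_\ell|-1)=j-j'.\tag{10}$$

**Step 3: bounding the coefficient.** Call step $\ell$ *simple* if $|S_\ell|=1$. By (10), at most $j-1$ steps are not simple. Give $\tau_1,\dots,\tau_j$ distinct colours, and let $s_\ell$ and step $\ell$ inherit the colour of one element of $S_\ell$. The elements of each $\Gamma_\ell$ then have distinct colours. Unless the term vanishes, the successive times carrying a given colour increase.

A simple step with $S_\ell=\{\sigma\}$ contributes at most $C|J_{\sigma,s_\ell}|$, by Lemma 4. For a fixed colour, the intervals $[\sigma,s_\ell]$ have disjoint interiors. Apply Lemma 3 successively, starting with the latest interval. The product of the simple factors of one colour then has $[\,\cdot\,]_{4j}$ at most $C^n$.

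There are at most $j$ such products and at most $j-1$ other factors. All are $\mathcal F_t$-measurable. By (3) and conditional Hölder,
$$\Big(\mathbb E_t\prod_\ell|D_{S_\ell}\Pi_{s_\ell}|^2\Big)^{1/2}\le C^nW_1,\qquad W_1=\prod_{\ell:\,|S_\ell|\ge2}[D_{S_\ell}\Pi_{s_\ell}]_{4j}.$$
The variable $W_1$ is $\mathcal G_t$-measurable. By (6), (10) and Lemma 4,
$$\|WW_1\|_\rho\le C\rho^{\nu/2},\qquad\nu=i-1+j-j'.$$

**Step 4: integration.** Conditional Cauchy–Schwarz and Lemma 7 give
$$\mathbb E\Big[W^2\Big(\mathbb E_t\Big[|D_{\Gamma_n}q|\prod_\ell|D_{S_\ell}\Pi_{s_\ell}|\Big]\Big)^2\Big]\le C^{2n}\|WW_1D_{\Gamma_n}q\|_2^2\le C^{2n+2}\|D_{\Gamma_n}q\|_{2,\nu}^2.$$
The last norm depends only on the $j'$ variables in $\Gamma_n$. By (1), the integral of its square over those variables is at most $C\|q\|_{2,i+j-1}^2$.

The other variables include at least $(n-j)_+$ of the ordered times $s_\ell$. They range over a set of volume at most $(1+T)^{n+j}/((n-j)_+)!$. Summing over the terms of (9) by the triangle inequality, we get
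$$\alpha_n\le\frac{C^{n+1}}{\sqrt{((n-j)_+)!}}\,\|q\|_{2,i+j-1}.$$
The series (7) therefore converges and is bounded by $C\|q\|_{2,i+j-1}$. ∎

*Proof of Lemma 6.* For $\mathcal H_t$-measurable, $\mathbb R^m$-valued $q\in\mathbb D^\infty$, put
$$R(q)=D^k(\Pi_tq)-\Pi_tD^kq.$$
Here $\Pi_t$ acts on the values of $q$. By Leibniz's rule, $R(q)$ is a finite sum of products of $D^i\Pi_t$ and $D^jq$ with $i\ge1$ and $i+j=k$. Its derivative is such a sum with $i+j=k+1$. Theorem 3 gives
$$\|R(q)\|_2\le C\|q\|_{2,k-1},\qquad\|R(q)\|_{2,1}\le C\|q\|_{2,k}.\tag{11}$$

The hypotheses imply $D^kw=\Pi_tD^kw+R(w)$ and $\Pi_tD^kz=-R(z)$. Since $\Pi_t$ is symmetric,
$$\mathbb E\langle D^kw,D^kz\rangle=\mathbb E\langle R(w),D^kz\rangle-\mathbb E\langle D^kw,R(z)\rangle.$$
The absolute value of the right side is at most
$$\|R(w)\|_2\,\|D^kz\|_2+\|D^kw\|_{2,-1}\,\|R(z)\|_{2,1}.$$
Now apply (1) and (11). ∎

*Proof of Theorem 4.* Put $\kappa_0=1$, and $\kappa_n=1+(n-1)(n-2)\cdots(n-k)$ for $n\ge1$. Then $\kappa_n\asymp(1+n)^k$, and
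$$Q(F):=\sum_{n\ge1}\kappa_n\|P_{n-1}F\|_2^2=\|F\|_2^2+\|D^kF\|_2^2.$$
Multiply the identity in Theorem 2 by $\kappa_n$ and sum over $n$. Lemma 2 justifies exchanging the sum and the integral. Since $P_0V_\tau=P_0f$,
$$\sum_n\kappa_n\|P_nV_\tau\|_2^2=\sum_n\kappa_n\|P_nf\|_2^2+\int_0^\tau\big(Q(\Pi_tu_t)-Q(u_t)\big)\,dt.\tag{12}$$

Let $w=\Pi_tu_t$ and $z=K_tu_t$. These satisfy the hypotheses of Lemma 6, and $\langle w,z\rangle=0$. Thus, for some $c>0$,
$$\begin{aligned}
Q(w)-Q(w+z)&=-Q(z)-2\,\mathbb E\langle D^kw,D^kz\rangle\\
&\le-c\|z\|_{2,k}^2+C\|w\|_{2,k-1}\|z\|_{2,k}\\
&\le\frac{C^2}{4c}\|w\|_{2,k-1}^2.
\end{aligned}$$
Leibniz's rule and Theorem 3 give $\|w\|_{2,k-1}\le C\|u_t\|_{2,k-1}$. Substituting in (12) proves the theorem. ∎

### A.4 Proofs of the main theorem and its corollary

*Proof of Theorem 1.* We first show, by induction on the integer $k\ge0$, that the operators $\mathbb E_\tau$ are bounded on $\mathbb D^{2,k}$ uniformly in $\tau$. For $k=0$ they are contractions. Let $k\ge1$ and $f\in\mathcal E$. Theorem 4, the induction hypothesis and (1) give
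$$\|\mathbb E_\tau f\|_{2,k}^2\le C\|f\|_{2,k}^2+C\int_0^T\|D_tf\|_{2,k-1}^2\,dt\le C\|f\|_{2,k}^2.$$
Since $\mathcal E$ is dense in $\mathbb D^{2,k}$ and $\mathbb E_\tau$ is continuous on $L^2$, this bound extends to all of $\mathbb D^{2,k}$.

Now fix $1<p<\infty$ and $s>0$. Choose $k>s$ so large that, with $\theta=s/k$, the equation
$$\frac1p=\frac{1-\theta}{p_0}+\frac\theta2$$
has a solution $p_0\in(1,\infty)$. The operator $\mathbb E_T=\mathbb E[\,\cdot\mid\mathcal G]$ is bounded on $L^{p_0}$ and on $\mathbb D^{2,k}$. It is therefore bounded on $[L^{p_0},\mathbb D^{2,k}]_\theta=\mathbb D^{p,s}$.

The case $s=0$ is Jensen's inequality. The case $s<0$ follows by duality, because $\mathbb E_T$ is symmetric. The extension remains a projection by density. ∎

*Proof of Corollary 1.* The same symmetric projection $\mathbb E_T$ is bounded on every $\mathbb D^{p,s}$. The dual of the range of a bounded projection is the range of its adjoint, which gives the first assertion. Complex interpolation commutes with taking the range of a common bounded projection, which gives the second. For the third, apply $\mathbb E_T$ to the dense subspace $\mathcal E$ and use Lemma 2. ∎

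### A.5 Proof for the worked example

*Proof of Theorem 5.* Put
$$\gamma(b)=\exp\Big(\frac{b^2}{2p}-(1+b^2)^{1/4}\Big),\qquad F=\gamma(B^1_1)\,\widehat B_1.$$
Each derivative of $\gamma$ is bounded by a polynomial times $\gamma$, so it lies in $L^p$ of the Gaussian measure. By independence, $F\in\mathbb D^{p,k}$ for every $k$.

Let $\mathsf P=\mathbf n\mathbf n^*$. The process $y$ determines $(B^1,B^2,B^3)$, and $\Pi_t$ is the direct sum of the identity on $\mathbb R^3$ and $\mathsf P(y_t)$. Lemma 1 gives
$$G:=\mathbb E[F\mid\mathcal G]=\gamma(B^1_1)\int_0^1\mathsf P(y_s)\,d\widehat B_s.$$
The integral belongs to $\mathbb D^\infty$, so $G\in\mathbb D^{p_0,1}$ for $1<p_0<p$. It suffices to show that $DG\notin L^p$.

In the coordinates on $\mathrm{Sol}$, we have $r_s=r_0+B^1_s$ and $d\xi_s=e^{-r_s}dB^2_s$. The derivative of $y_s$ with respect to $B^2$ at a time $t<s$ is therefore $e^{B^1_s-B^1_t}Y_2(y_s)$. The corresponding component of $DG$ is
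$$U_t=\gamma(B^1_1)\int_t^1e^{B^1_s-B^1_t}\,(Y_2\mathsf P)(y_s)\,d\widehat B_s.$$
Since $\mathbf n$ is an immersion of a compact manifold, $|Y_2\mathsf P|^2=2|Y_2\mathbf n|^2$ is bounded below by a positive constant.

Given $(B^1,B^2,B^3)$, the process $U$ is a centred Gaussian element of $L^2([0,1];\mathbb R^l)$. By the Itô isometry and Jensen's inequality, its conditional second moment is at least $c\,\gamma(B_1^1)^2e^{2A}$, where
$$A=2\iint_{0<t<s<1}(B^1_s-B^1_t)\,ds\,dt,\qquad\mathbb E[A\mid B^1_1]=\tfrac13B^1_1.$$
All moments of a centred Gaussian vector in a Hilbert space are comparable, with constants depending only on the exponents. Using Jensen's inequality once more,
$$\mathbb E|U|^p\ge c_p\,\mathbb E\big[\gamma(B^1_1)^pe^{pA}\big]\ge\frac{c_p}{\sqrt{2\pi}}\int_{\mathbb R}\exp\Big(\frac{pb}3-p(1+b^2)^{1/4}\Big)\,db=\infty.$$
Hence $G\notin\mathbb D^{p,1}$, and some coordinate $f$ of $F$ has the required properties. ∎
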